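\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amssymb,amsmath,amsthm,stmaryrd,enumerate,hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\bR}{\mathbb{R}}
\newcommand{\bN}{\mathbb{N}}
\newcommand{\bT}{\mathbb{T}}
\newcommand{\bP}{\mathbb{P}}
\newcommand{\bE}{\mathbb{E}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\TV}{d_{\mathrm{TV}}}

\title{Network Consensus in the Wasserstein Space\\ Can Fail in Total Variation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Agents that repeatedly replace their probability measures by local Wasserstein barycenters are known to reach consensus in Wasserstein distance, provided that the initial measures have densities and second moments and the network satisfies standard connectivity and weight assumptions. We ask whether the densities converge as well. They always converge weakly in $L^1$, and on the real line they converge strongly. We show that strong convergence can fail in every dimension $d\ge2$. For each finite $q$, we construct a time-periodic network and smooth initial densities with finite $q$th moments, arbitrarily close to one another in total variation, such that every agent is almost singular to the consensus measure at all times. Moreover, two of the agents are almost mutually singular infinitely often. With nonsmooth densities, the same can happen under any prescribed moment condition. The examples have unbounded support.
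\end{abstract}

\section{Introduction}
In a \emph{consensus problem}, the agents of a network try to reach a common state by averaging with their neighbors. For states in a Euclidean space, this succeeds under mild connectivity assumptions; see, for instance, \cite{DeGroot,JLM}. When the states are probability measures, one has to choose both an average and a topology in which to measure agreement.

Bishop and Doucet \cite{BD} used the Wasserstein barycenter \cite{AC} as the average and proved consensus on the real line. Pairwise randomized updates were studied in \cite{CB}, and a continuous-time model in \cite{BHS}. Jung and Jung \cite{JJ} proved consensus for absolutely continuous measures on $\bR^d$, by means of the Jensen inequality of Kim and Pass \cite{KP}. They obtain convergence in $W_p$, $p<2$, from second moments, and in $W_2$ from moments of some order $q>2$.

In the setting of \cite{JJ}, every agent has a density at every time. It is therefore natural to ask for convergence in total variation, which would mean that the agents eventually assign nearly the same probability to all events at once. The obstruction is oscillation of the densities \cite{BW}, and it would be excluded by smoothness bounds that are uniform in time \cite{CW}. We are not aware of an earlier result on this question for the consensus protocol.

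We show that the answer is positive for $d=1$ and negative for $d\ge2$. In our main example, every initial density is a mixture of translates of a single smooth bump. The protocol cuts the bumps into ever thinner slices and spreads these slices across the gaps between the bumps. The networks are large and periodic in time, their weights are not symmetric, and the measures have unbounded support. All assumptions of \cite{JJ} are satisfied.

The mechanism can be described with quantile functions. A gap in the support of a measure on the line is a jump of its quantile function. A finite average of shifted copies of this function still has jumps of the same total size, whereas an infinite average may be absolutely continuous. On the line, the protocol never shifts the argument of a quantile function. In the plane, optimal couplings along a loop need not be consistent with one another, a known fact that also underlies the counterexample in \cite[Section 5]{Lavenant}. We use it to produce prescribed shifts. Most of the mass lies in a horizontal band. Small satellites arrive from far away, line up with the band for one step, and shift its quantile function by their own mass. The resulting solution is explicit for all time. To make the accumulated shift absolutely continuous, we choose the masses at random, adapting an argument of Peres, Simon and Solomyak \cite{PSS}.

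Section~\ref{sec:main} recalls the protocol and states the results. Section~\ref{sec:aux} collects preliminary lemmas and constructs the network. The results are proved in Section~\ref{sec:proof}, and Section~\ref{sec:conclusion} lists what remains open.

\section{The Consensus Protocol and Main Results}\label{sec:main}
We write $\cP_{q,ac}(\bR^d)$ for the absolutely continuous probability measures on $\bR^d$ with finite $q$th moment, and $W_p$ for the $p$-Wasserstein distance. The total variation distance is
\[
\TV(\mu,\nu)=\sup_{F\text{ Borel}}|\mu(F)-\nu(F)|.
\]
It equals $1$ exactly when $\mu$ and $\nu$ are mutually singular. Put $\llbracket n\rrbracket=\{1,\dots,n\}$ and $\bN_0=\{0,1,\dots\}$.

Let $\cV$ be a finite set of agents. A \emph{network} is a sequence of row-stochastic matrices $\mathbf W(t)=[w_{ij}(t)]_{i,j\in\cV}$, $t\in\bN_0$. The neighbors of $i$ at time $t$ form the set $\cN_i(t)=\{j:w_{ij}(t)>0\}$. The measures are updated by
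\begin{equation}\label{update}
\mu_i(t+1)=\underset{\nu\in\cP_2(\bR^d)}{\operatorname{argmin}}\sum_{j\in\cN_i(t)}w_{ij}(t)\,W_2^2(\mu_j(t),\nu).
\end{equation}
For measures in $\cP_{2,ac}(\bR^d)$, the minimizer is unique and again belongs to $\cP_{2,ac}(\bR^d)$; see \cite{AC,KP}.

\begin{definition}
A network is \emph{admissible} if the neighbor relation is reflexive and symmetric at each time, the positive weights are bounded below by some $\delta>0$, and $\bN_0$ splits into intervals of bounded length over each of which the union of the graphs is connected.
\end{definition}

For an admissible network and initial measures in $\cP_{2,ac}(\bR^d)$, it is proved in \cite{JJ} that there is a \emph{consensus measure} $\mu^*$ with
\begin{equation}\label{JJ}
\lim_{t\to\infty}W_p(\mu_i(t),\mu^*)=0\qquad\text{for all $i\in\cV$ and $p\in[1,2)$.}
\end{equation}
We first record how far this extends to densities.

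\begin{proposition}\label{prop_positive}
Let the network be admissible and let $\mu_i(0)\in\cP_{2,ac}(\bR^d)$ for all $i\in\cV$. Then $\mu^*$ is absolutely continuous, and $\mu_i(t)(F)\to\mu^*(F)$ for every Borel set $F$ and every $i$. If $d=1$, then $\TV(\mu_i(t),\mu^*)\to0$.
\end{proposition}

For $d\ge2$, the convergence can be as far from uniform in $F$ as one likes.

\begin{definition}
Let $\varepsilon\in(0,1)$. A solution of \eqref{update} is \emph{$\varepsilon$-separating} if
\begin{enumerate}[(i)]
\item $\TV(\mu_i(0),\mu_j(0))\le\varepsilon$ for all $i,j\in\cV$;
\item $\TV(\mu_i(t),\mu^*)\ge1-\varepsilon$ for all $i\in\cV$ and all $t\in\bN_0$;
\item $\limsup_{t\to\infty}\TV(\mu_i(t),\mu_j(t))\ge1-\varepsilon$ for some $i,j\in\cV$.
\end{enumerate}
\end{definition}

\begin{theorem}\label{thm_smooth}
For every $q\in[2,\infty)$ there is a time-periodic admissible network with the following property. Let $d\ge2$, let $\varepsilon\in(0,1)$, and let $\varphi$ be an even probability density supported in $[-1,1]$. Then there is an $\varepsilon$-separating solution whose initial measures belong to $\cP_{q,ac}(\bR^d)$ and are countable convex combinations of translates of $\varphi^{\otimes d}$.
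\end{theorem}

If $\varphi\in C_c^\infty(\bR)$, these initial densities are smooth, and all their derivatives are bounded and integrable. Without smoothness, a single network defeats every moment condition.

\begin{theorem}\label{thm_tails}
There is a time-periodic admissible network with the following property. Let $d\ge2$, let $\varepsilon\in(0,1)$, and let $V:\bR^d\to[0,\infty)$ be a locally bounded Borel function. Then there is an $\varepsilon$-separating solution with $\mu_i(0)\in\cP_{2,ac}(\bR^d)$ and $\int V\,d\mu_i(0)<\infty$ for all $i$. Moreover, each $\mu_i(t)$ is the uniform distribution on a Borel set whose volume does not depend on $i$ or $t$.
\end{theorem}

\begin{remark}
By (ii) and \eqref{JJ}, no subsequence of $\mu_i(t)$ converges in total variation. This excludes convergence in Hellinger distance or relative entropy. Since tight sets of densities that are bounded in $BV$ are relatively compact in $L^1$, it also shows that the $BV$ norms of the densities tend to infinity.
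\end{remark}

\section{Auxiliary results}\label{sec:aux}
We denote Lebesgue measure on the line by $\cL$ or $|\cdot|$. For a monotone function $X$, the symbol $X'$ means the pointwise derivative, which exists almost everywhere. The first two lemmas are standard.

\begin{lemma}\label{lem_monotone}
Let $X$ be nondecreasing on a bounded interval.
\begin{enumerate}[(a)]
\item $X_\#\cL$ is absolutely continuous if and only if $X'>0$ a.e. In that case its density $\rho$ satisfies $\rho\circ X=1/X'$ a.e.
\item There is a Borel set $F$ with $|F|\le\int X'$ such that $X(u)\in F$ for a.e.\ $u$.
\item If $X'\ge1/4$ on a Borel set $G$, then $X_\#(\cL|_G)\le4\cL$.
\end{enumerate}
\end{lemma}
\begin{proof}
All three statements follow from the area formula $|X(G)|=\int_GX'$, which holds for every Borel set $G$ of points of differentiability.
\end{proof}

\begin{lemma}\label{lem_pairwise}
Let $\mathsf Z_j$ be finitely many random vectors with laws $\mu_j\in\cP_{2,ac}(\bR^d)$, and let $w_j>0$ sum to $1$. If each pair $(\mathsf Z_j,\mathsf Z_l)$ takes its values in a cyclically monotone set, then the barycenter of the $\mu_j$ with weights $w_j$ is the law of $\sum_jw_j\mathsf Z_j$.
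\end{lemma}
\begin{proof}
Each pair is an optimal coupling by \cite[Theorem 6.1.4]{AGS}. For points of $\bR^d$ we have $\sum_jw_j|z-z_j|^2\ge\frac12\sum_{j,l}w_jw_l|z_j-z_l|^2$, with equality at $z=\sum_jw_jz_j$. Gluing optimal couplings along an arbitrary $\nu\in\cP_2(\bR^d)$ therefore gives
\[
\sum_jw_jW_2^2(\mu_j,\nu)\ge\frac12\sum_{j,l}w_jw_lW_2^2(\mu_j,\mu_l),
\]
and the law of $\sum_jw_j\mathsf Z_j$ attains this bound.
\end{proof}

We next construct the network. Throughout, $\lambda=1/100$ and $\Lambda=100$. Fix an even integer $K\ge4$ and an integer $N\ge2$. Let $b_1,\dots,b_K$ be the numbers $j/K$ with $j$ odd and $K<|j|<2K$. Then $1<|b_r|<2$ and $\sum_rb_r=0$. There is $\eta\in(0,2/K]$, depending only on $K$, such that
\begin{equation}\label{eta}
\big|(b_{r_0}-b_r)-(\lambda^{2j}b_{r_0}-\lambda^jb_{r'})\big|\ge\eta
\qquad\text{for all $r\ne r_0$, all $r'$, and all $j\ge1$.}
\end{equation}
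Indeed, after multiplication by $K$, the first bracket is a nonzero integer. The second is an odd integer divided by $\Lambda^{2j}$, and it tends to $0$ as $j\to\infty$.

Consider a star with a \emph{hub} at level $0$ and $K$ arms. The $r$th arm is the path with vertices $(r,l)$, where $l\in\llbracket N\rrbracket$ is the level. We call $(r,N)$ its \emph{tip}. For a large integer $M$, put $h=1-\lambda^{1/M}$ and define a stochastic matrix $\mathbf A$ on the star as follows.
\begin{itemize}
\item The hub gives weight $1/2$ to itself and $1/(2K)$ to each neighbor.
\item A vertex of level $0<l<N$ gives weight $1/2$ to itself, $1/4+hl/2$ to its inner neighbor, and $1/4-hl/2$ to its outer neighbor.
\item A tip gives weight $1-hN$ to itself and $hN$ to its neighbor.
\end{itemize}
The function $y$ with $y(r,l)=b_rl/N$ and $y(\text{hub})=0$ satisfies $\mathbf Ay=(1-h)y$. Hence $\mathbf A^My=\lambda y$.

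\begin{lemma}\label{lem_star}
If $M$ is large enough, then $hN<1/2$ and the following hold.
\begin{enumerate}[(a)]
\item $\mathbf A^M(v,(r,N))\ge0.98/K$ for every vertex $v$ and every $r$.
\item There is a function $c=(c_0,\dots,c_N)\in[1,2]^{N+1}$ of the level such that $\mathbf A^Mc^\flat=\lambda c$, where $c^\flat=(c_0,\dots,c_{N-1},\lambda)$.
\end{enumerate}
\end{lemma}
\begin{proof}
The level $l_t$ of the random walk with transition matrix $\mathbf A$ is itself a Markov chain. For $h=0$ it is almost surely absorbed at $N$. So there is $M_0$ such that, for all small $h$ and from every starting point, $l_{M_0}\ne N$ with probability at most $\lambda/2$. Applying this to the last $M_0$ steps, we get $\bP(l_M\ne N)\le\lambda/2$ for all large $M$.

The process $(1-h)^{-t}l_t$, set to zero from the first visit to the hub onwards, is a martingale. Thus the walk avoids the hub and ends at a tip with probability at most $(1-h)^M=\lambda$. It therefore visits the hub and ends at a tip with probability at least $1-3\lambda/2$. On this event all tips are equally likely, which proves (a).

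If $c\in[1,2]^{N+1}$, then $\lambda\le\mathbf A^Mc^\flat\le\lambda+2\cdot\lambda/2$. So $c\mapsto\Lambda\mathbf A^Mc^\flat$ maps this cube into itself, and (b) follows from Brouwer's theorem.
\end{proof}

Fix such $M$ and $c$, and define $p\in(0.49,0.5)$ by $(1-2p)c_N=\lambda$. The agents are the vertices of two copies of the star, which carry the signs $-$ and $+$. The $r$th tips of the two copies are called \emph{partners}. \emph{Period $\tau$} consists of the times $\tau(M+1)\le t<(\tau+1)(M+1)$. Its first step is a \emph{crossing step}: each tip gives weight $p$ to its partner and $1-p$ to itself, and all other agents keep their states. The remaining $M$ steps are \emph{star steps}, in which each copy uses $\mathbf A$. This network is periodic and admissible.

For an agent $i$ of sign $\pm$ and level $l$, let $x_i(0)=\pm c_l$, and let $y_i(0)$ be the value of $y$ at the corresponding vertex. Let both vectors evolve by linear averaging, that is, $x(t+1)=\mathbf W(t)x(t)$ and $y(t+1)=\mathbf W(t)y(t)$. Each period multiplies both of them by $\lambda$. During period $\tau$,
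\begin{equation}\label{clock}
\lambda^{\tau+1}\le\pm x_i(t)\le2\lambda^\tau,\qquad |y_i(t)|\le2\lambda^\tau,\qquad |y_i(t)-y_j(t)|\le4\lambda^\tau/N,
\end{equation}
where the last bound holds whenever $i$ and $j$ lie in a common neighborhood.

The \emph{backward walk} from $(i,t)$ starts at agent $i$ and moves with the transition matrices $\mathbf W(t-1),\dots,\mathbf W(0)$, in this order. For $k\ge1$, put $\omega_k=(\pm,r)$ if, in the crossing step of period $2k$, the walk moves from the $r$th tip of sign $\pm$ to its partner. Otherwise put $\omega_k=0$; this includes all $k$ for which that step is not completed by time $t$. Let $\bP_{i,t}$ be the law of $\omega=(\omega_k)_{k\ge1}$.

The transition matrix over one period is irreducible and has a positive diagonal. Let $\bP$ be the law of $\omega$ for the walk that comes from $t=\infty$ and has the invariant distribution at the start of every period. By the convergence theorem for finite Markov chains, for $t$ in period $\tau$,
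\begin{equation}\label{mixing}
\text{the laws of $(\omega_1,\dots,\omega_j)$ under $\bP_{i,t}$ and $\bP$ are at distance $\TV\to0$ as $\tau-2j\to\infty$.}
\end{equation}
Let $P_k(\omega)$ be the $\bP$-probability of the sequences that agree with $\omega$ in the first $k$ places.

\begin{lemma}\label{lem_entropy}
The measure $\bP$ has no atoms. Given $\beta\in(0,1)$, if $K$ is large enough in terms of $\beta$ alone, then $\bP$-almost surely $P_k(\omega)\le(\beta/2)^k$ for all large $k$.
\end{lemma}
\begin{proof}
Let $\pi$ be the law of $\omega_k$ given the position of the walk at the start of period $2k+1$. By Lemma~\ref{lem_star}(a), there are $K$ symbols $e$ with $\pi(e)\ge1/(3K)$. At least $K/2$ of them satisfy $\pi(e)\le2/K$, and these have total mass at least $1/6$. Define $\theta>0$ by $(2/K)^\theta=1/2$. Then
\[
\sum_e\pi(e)^{1+\theta}\le\frac{11}{12}.
\]
By convexity and the Markov property, the same bound holds for the law of $\omega_k$ given any finite number of the symbols $\omega_{k+1},\omega_{k+2},\dots$. Summing over $\omega_1$, then over $\omega_2$, and so on, we obtain $\bE P_k^\theta\le(11/12)^k$. In particular, there are no atoms. Markov's inequality gives
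\[
\bP\big(P_k>(\beta/2)^k\big)\le\Big(\frac{11}{12}\,(2/\beta)^\theta\Big)^k.
\]
Since $\theta\to0$ as $K\to\infty$, the Borel--Cantelli lemma completes the proof.
\end{proof}

\section{Proof of main results}\label{sec:proof}
We begin with the positive statement.

\begin{proof}[Proof of Proposition \ref{prop_positive}]
Let $\rho_i(t)$ be the density of $\mu_i(t)$. For $J>0$, the convex function $U_J(\rho)=(\rho-J^{1/d}\rho^{1-1/d})_+$ satisfies McCann's condition \cite{McCann}: $U_J(0)=0$, and $z^dU_J(z^{-d})=(1-J^{1/d}z)_+$ is convex and nonincreasing in $z>0$. For such functions, $\int U_J(\rho)$ at a barycenter is at most the weighted mean of its values at the data \cite[Section 7]{AC}. Since $U_J(\rho)\ge\rho/2$ for $\rho\ge2^dJ$,
\[
\sup_{i,t}\int_{\{\rho_i(t)\ge2^dJ\}}\rho_i(t)\le2\max_j\int U_J(\rho_j(0))\longrightarrow0\qquad(J\to\infty).
\]
By \eqref{JJ} and the Dunford--Pettis theorem, $\mu^*$ has a density $\rho^*$, and $\rho_i(t)\to\rho^*$ weakly in $L^1$.

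Now let $d=1$. The quantile functions $X_i(t)$ are averaged linearly \cite{BD}. The matrices $\mathbf W(t-1)\cdots\mathbf W(0)$ converge, as one sees by applying \eqref{JJ} to translates of one measure. Hence $X_i(t)'\to(X^*)'$ a.e., where $X^*$ is the quantile function of $\mu^*$. Let $U(\rho)=\rho^2/(1+\rho)$. By Lemma~\ref{lem_monotone}(a) and dominated convergence,
\[
\int U(\rho_i(t))=\int_0^1\frac{du}{1+X_i(t)'}\longrightarrow\int U(\rho^*).
\]
As $U'$ is bounded, weak convergence then yields
\[
\int\frac{(\rho_i(t)-\rho^*)^2}{(1+\rho_i(t))(1+\rho^*)^2}=\int\Big[U(\rho_i(t))-U(\rho^*)-U'(\rho^*)(\rho_i(t)-\rho^*)\Big]\longrightarrow0.
\]
Thus $\rho_i(t)\to\rho^*$ locally in measure, and Scheff\'e's lemma gives convergence in $L^1$.
\end{proof}

For the two theorems it suffices to construct solutions in the plane. Indeed, the barycenter of measures $\mu_j\otimes\chi$ is the product of the barycenter of the $\mu_j$ with $\chi$, and a common factor $\chi$ does not change total variation distances.

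Fix a probability density $\psi$ supported in $[-1,1]$. A \emph{layer} consists of a nondecreasing function $X$ on a bounded interval and a \emph{height} $H\in\bR$. It represents the measure $(X_\#\cL)\otimes\psi(\cdot-H)$ on $\bR^2$, whose mass is the length of the interval. Each agent will have a layer of mass $1$, called the \emph{band}, and layers of masses $m_{kr}$, $k\ge1$, $r\in\llbracket K\rrbracket$, called the \emph{satellites of generation $k$}. Its measure is the sum of its layers, divided by $1+\sum m_{kr}$.

The construction uses constants $a,R>0$ with $a\le1\le aR$ and $\eta R\ge2$, to be fixed in Lemma~\ref{lem_solution}, and the following data.
\begin{enumerate}[(D1)]
\item Numbers $\sigma\in(0,1/100]$ and $s\in[0,\sigma]$.
\item Masses $m_{kr}>0$ such that, with $\sigma_k=\sum_{j\ge k}\max_rm_{jr}$,
\[
\sum_{k,r}m_{kr}\le\sigma,\qquad m_{kr}\ge\sigma_{k+1},\qquad\sum_{k,r}m_{kr}\Lambda^{8k}<\infty.
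\]
\item Odd nondecreasing functions $Q$ on $(-\frac12,\frac12)$ and $Q_{kr}$ on $(-\frac12m_{kr},\frac12m_{kr})$, with positive derivatives a.e., such that $|Q(u)-u|\le\sigma$ and $|Q_{kr}|\le\sigma$.
\end{enumerate}
The band of agent $i$ always has height $0$, and its function at time $0$ is
\[
X_i(u,0)=Q(u)+s\,x_i(0).
\]
The satellite $(k,r)$ of agent $i$ starts with the function $Q_{kr}+aR\Lambda^{4k}x_i(0)$, and its height at time $t$ is
\begin{equation}\label{height}
R\Lambda^{4k}y_i(t)-R\Lambda^{2k}b_r.
\end{equation}
By (D2) and (D3), the initial measures belong to $\cP_{2,ac}(\bR^2)$.

We now prescribe an evolution of the layers, and afterwards prove that it solves \eqref{update}. In each step, the functions and heights are averaged layer by layer with the weights $w_{ij}(t)$, with one exception. In the crossing step of period $2k$, the satellite $(k,r)$ of both $r$th tips has height $0$. For these two agents we \emph{concatenate} this satellite with the band, obtaining functions on an interval of length $1+m_{kr}$. The tip of sign $-$ places the satellite before the band, and the tip of sign $+$ places it after the band. Each tip averages the two concatenations with its weights. It then splits the result into a satellite and a band, in the same order as before. We call this an \emph{exchange}.

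If $X_\pm$ are the band functions of the two tips and $|u|<\frac12-m_{kr}$, an exchange reads
\[
X_\pm(u,t+1)=(1-p)X_\pm(u,t)+p\,X_\mp(u\mp m_{kr},t).
\]
Let $\Sigma(\omega)$ be the sum of $\pm m_{kr}$ over all $k$ with $\omega_k=(\pm,r)$. Then $|\Sigma|\le\sigma$, and iteration gives
\begin{equation}\label{formula}
X_i(u,t)=\bE_{i,t}\,Q(u-\Sigma)+s\,x_i(t)\qquad\text{for }u\in I:=\big(-\tfrac12+\sigma,\tfrac12-\sigma\big).
\end{equation}
In particular, $|X_i(u,t)-u|\le4\sigma$ on $I$.

During period $\tau$, we call generation $k$ \emph{waiting} if $\tau<2k$, \emph{active} if $\tau=2k$, and \emph{spent} if $\tau>2k$. Its two length scales are
\[
S_k=R\Lambda^{2k},\qquad L_k=R\Lambda^{4k-\tau},
\]
and they coincide when it is active.

\begin{lemma}\label{lem_bounds}
All layer functions and concatenations are nondecreasing and have positive derivatives a.e. During period $\tau$, the following hold for every agent $i$ of sign $\pm$.
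\begin{enumerate}[(a)]
\item The function of each satellite has oscillation at most $3\sigma$.
\item The mean value $\xi$ of the function of a satellite of generation $k$ satisfies $0\le\pm\xi\le4\Lambda aL_k$. If the generation is not spent, then $a\lambda L_k\le\pm\xi\le2aL_k$.
\item The band function, and any concatenation formed in this period, is bounded in absolute value by $E:=3aR\Lambda^\tau$. If generation $k$ is not spent, then $\pm X_i\le3a\lambda^2L_k$.
\end{enumerate}
\end{lemma}
\begin{proof}
Until the exchanges of generation $k$, its functions are $Q_{kr}+aR\Lambda^{4k}x_i(t)$. At those exchanges, their absolute values therefore lie between $aS_k-\sigma$ and $3aS_k$. By induction on $k$, the bands are bounded by $3aS_{k-1}=3a\lambda^2S_k$ before these exchanges and by $3aS_k$ after them; the induction starts because $aS_0=aR\ge1$. So the concatenations are nondecreasing. Monotonicity and positivity of the derivative are preserved by averaging.

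In an exchange, the new band of the tip of sign $+$ is a convex combination of values of the two bands and of the negative satellite. Hence it is still at most $3aS_{k-1}$, and star steps preserve this bound within the star of sign $+$. The other sign is symmetric. This proves (c).

For (a), we show in addition that, before the exchanges of generation $k$, every band has oscillation at most $3\sigma$ on each of the two end intervals of length $\sigma_k$ of its domain. This holds initially and is preserved by averaging. Consider an exchange of mass $m=m_{kr}$, at the tip of sign $-$. The new satellite is an average of the old one and the first piece of length $m\le\sigma_k$ of $X_+$. The first piece of length $\sigma_{k+1}$ of the new band involves only the first pieces of length $m+\sigma_{k+1}\le\sigma_k$ of the old bands. Since $\sigma_{k+1}\le m$, its last piece of length $\sigma_{k+1}$ is an average of an end piece of $X_-$ and a piece of the partner's satellite. All these pieces have oscillation at most $3\sigma$, which completes the induction.

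Before the exchanges of generation $k$, statement (b) follows from \eqref{clock}. The exchange gives the satellite $(k,r)$ at the $r$th tip of sign $+$ the mean value
\[
\tfrac12(c_N+\lambda)\,aS_k+p\,e,\qquad\text{where }|e|\le3a\lambda^2S_k.
\]
This lies in $[a\lambda S_k,2aS_k]$. The means of this satellite at all other agents of sign $+$ lie in the same interval, and star steps keep them there. Layerwise averaging would have produced $a\lambda S_k$ at the tip. Hence, just after the exchange, all agents of sign $+$ satisfy
\[
0\le\xi\le2\Lambda\cdot aR\Lambda^{4k}x_i(t).
\]
The construction is invariant under swapping the stars and replacing each function $X(u)$ by $-X(-u)$. Later crossing steps therefore multiply the means at the tips by $1-2p>0$, as they do $x_i(t)$. So the last inequality persists for all later times, and \eqref{clock} gives (b).
\end{proof}

The next lemma is the main step.

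\begin{lemma}\label{lem_solution}
One can choose $a$, $N$ and $R$, depending only on $K$, so that for all data satisfying (D1)--(D3) the evolution above is the solution of \eqref{update}. Moreover, different layers of one agent have disjoint supports.
\end{lemma}
\begin{proof}
In this proof, $C$ denotes absolute constants. Fix a step in period $\tau$ and a neighborhood with at least two agents. If these agents perform an exchange, we treat the concatenation as their band and remove the corresponding satellite from the list of layers.

Choose a layer and a parameter $u$ according to normalized Lebesgue measure, and independently choose $\zeta$ with density $\psi$. This gives every agent of the neighborhood a random point $(X(u),H+\zeta)$ distributed according to its measure. The prescribed new measure is the law of the weighted average of these points. By Lemma~\ref{lem_pairwise}, it suffices to prove cyclical monotonicity for any two agents of the neighborhood.

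Write $X_\alpha,H_\alpha$ for the layers of the first agent and $\tilde X_\alpha,\tilde H_\alpha$ for those of the second, with $\alpha=0$ for the band. Put $v_\alpha=\tilde H_\alpha-H_\alpha$. Then $v_0=0$. By \eqref{clock} and \eqref{height}, $v_\alpha$ is the same for all satellites of generation $k$, and $|v_\alpha|\le4L_k/N$.

\emph{Step 1: potentials for single layers.} The set $\{(X_\alpha(u),\tilde X_\alpha(u))\}$ is a monotone subset of $\bR^2$. So there are conjugate convex functions $f_\alpha,g_\alpha$ such that $f_\alpha(x)+g_\alpha(\tilde x)\ge x\tilde x$ everywhere, with equality on this set.

For a satellite with means $\xi,\tilde\xi$, we take
\[
f_\alpha(x)=\tfrac12\xi\tilde\xi+\tilde\xi(x-\xi)+f(x-\xi),\qquad
g_\alpha(\tilde x)=\tfrac12\xi\tilde\xi+\xi(\tilde x-\tilde\xi)+g(\tilde x-\tilde\xi),
\]
where $f,g$ are potentials for the centered functions. By Lemma~\ref{lem_bounds}(a), we can normalize $f,g$ to be bounded by $C$ on the ranges of these functions. Thus
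\begin{equation}\label{satpot}
f_\alpha(X_\alpha(u)),\ g_\alpha(\tilde X_\alpha(u))\ \ge\ \tfrac12\xi\tilde\xi-C(1+|\xi|+|\tilde\xi|).
\end{equation}
For a waiting satellite the two centered functions coincide, and we take $f(x)=g(x)=x^2/2$. Then $f_\alpha,g_\alpha$ are the same for the whole generation.

For the band, extend the monotone set to a maximal one that follows the diagonal outside $[-E,E]^2$, and normalize $f_0(0)=0$. By \eqref{formula} near $u=\pm1/3$, the set meets both $[-1,-\frac15]^2$ and $[\frac15,1]^2$. Hence $0\le g_0(0)\le1$, and the slopes of $f_0$ and $g_0$ are bounded by $1$ on $(-\frac15,\frac15)$. At any $x$ they are bounded by $\max(E,|x|)$. It follows that
\begin{equation}\label{bandpot}
-|x|\le f_0(x),\,g_0(x)\le
\begin{cases}2&\text{if }|x|\le1/5,\\ 1+|x|\max(E,|x|)&\text{for all }x.\end{cases}
\end{equation}

\emph{Step 2: the inequality to be proved.} To a point $z=(z_1,z_2)$ of layer $\alpha$ of the first agent, assign the number $\Phi_\alpha(z)=f_\alpha(z_1)+\frac12z_2^2+v_\alpha z_2$. Let $\tilde z$ be a point coupled with $z$, and let $\bar z$ be a point of layer $\gamma$ of the first agent. Then
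\begin{equation}\label{gap}
\Phi_\gamma(\bar z)-\Phi_\alpha(z)-\tilde z\cdot(\bar z-z)=D+\tfrac12(\bar z_2-z_2)^2+(v_\gamma-v_\alpha)\bar z_2,
\end{equation}
where
\[
D=f_\gamma(\bar z_1)+g_\alpha(\tilde z_1)-\bar z_1\tilde z_1.
\]
If \eqref{gap} is always nonnegative, summing it along a cycle gives cyclical monotonicity.

If $\alpha=\gamma$, or if both layers belong to the same waiting generation, then $D\ge0$ and $v_\alpha=v_\gamma$, so there is nothing to prove. Otherwise, let $k$ be the highest generation among $\alpha$ and $\gamma$, and set $Z=\max(S_k,L_k)\ge\Lambda^2R$. Since $|\bar z_2|\le4Z+1$, the last term of \eqref{gap} is at least $-CZ^2/N$. We say that a layer is \emph{inner} if it is the band or has generation less than $k$.

\emph{Step 3: horizontal separation.} Suppose that the step is a star step, that generation $k$ is not spent, and that one of the two layers is inner. Then $Z=L_k$, and we may assume that both agents have sign $+$.

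By Lemma~\ref{lem_bounds}, the means $\xi,\tilde\xi$ of the layer of generation $k$ lie in $[a\lambda Z,2aZ]$. The functions of the inner layer take values in $[-3aZ,3a\lambda^2Z]$. For the band this is part (c) of that lemma, and for a satellite it follows from $4a\lambda^3Z+3\sigma\le3a\lambda^2Z$. The potentials of the inner layer are at least $-CZ$, by \eqref{bandpot}, or by \eqref{satpot} and the nonnegativity of the means. Therefore
\[
D\ge\tfrac12\xi\tilde\xi-3a\lambda^2Z\max(\xi,\tilde\xi)-CZ\ge\tfrac13a^2\lambda^2Z^2-CZ,
\]
and \eqref{gap} is at least
\begin{equation}\label{case1}
Z^2\big(\tfrac13a^2\lambda^2-C/N-C/R\big).
\end{equation}

\emph{Step 4: vertical separation.} In all remaining cases we claim that $|H_\alpha-H_\gamma|\ge\eta Z$. Note that an inner layer has height at most $4\lambda^2Z$ in absolute value. By \eqref{height}, we have the following.
\begin{itemize}
\item If both layers belong to generation $k$, which is active or spent, then $Z=S_k$ and the heights differ by at least $2Z/K$.
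\item If one layer is inner and generation $k$ is spent, the other has height at least $S_k-2L_k\ge(1-2\lambda)Z$ in absolute value.
\item If one layer is inner, generation $k$ is waiting, and the step is a crossing step, then the agents are tips. The other layer has height at least $L_k-2S_k\ge(1-2\lambda)Z$ in absolute value.
\item Suppose that one layer is inner, generation $k$ is active, and the step is a crossing step between the $r_0$th tips. The other layer is a satellite $(k,r)$ with $r\ne r_0$, since $(k,r_0)$ is part of the band. Its height is $Z(b_{r_0}-b_r)$. The inner height is $0$ or has the form $Z(\lambda^{2j}b_{r_0}-\lambda^jb_{r'})$ with $j\ge1$. We conclude by $\eta\le2/K$ and \eqref{eta}.
\end{itemize}
This proves the claim. Consequently $\frac12(\bar z_2-z_2)^2\ge\frac12\eta^2Z^2-CZ$.

Next we show that
\begin{equation}\label{Dlower}
D\ge-Ca^2Z^2-CZ.
\end{equation}
If both layers are satellites, or if generation $k$ is not spent, all horizontal coordinates involved are bounded by $CaZ$. Then \eqref{Dlower} follows from \eqref{satpot} and \eqref{bandpot}.

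It remains to compare the band with a spent satellite. Every value $x$ of that satellite's function, for either agent, satisfies $|x|\le1/5$ or $|x|\le CaL_k$, by Lemma~\ref{lem_bounds}(a),(b). Since $L_kE=3aS_k^2$ and $L_k\le S_k=Z$, the upper bound in \eqref{bandpot} gives
\[
f_0(x),\ g_0(x)\le2+Ca^2Z^2.
\]
By conjugacy, $D\ge f_\gamma(\bar z_1)-f_0(\bar z_1)$ if $\alpha=0$, and $D\ge g_\alpha(\tilde z_1)-g_0(\tilde z_1)$ if $\gamma=0$. Together with \eqref{satpot}, this proves \eqref{Dlower}. Hence \eqref{gap} is at least
\begin{equation}\label{case2}
Z^2\big(\tfrac12\eta^2-Ca^2-C/N-C/R\big).
\end{equation}

Choose $a$ small in terms of $\eta$, and then $N$ and $R$ large, so that \eqref{case1} and \eqref{case2} are positive. This proves the first assertion.

Finally, consider two layers of one agent at any time. If they belong to the same generation, their heights differ by at least $2S_k/K>2$. Otherwise they are separated horizontally by the bounds in Step 3 if the higher generation is not spent, and vertically by Step 4 if it is spent.
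\end{proof}

From now on, $a$, $N$ and $R$ are as in Lemma~\ref{lem_solution}. Let $\kappa$ be the law of $\Sigma$ under $\bP$. We regard it also as a measure on $\bT=\bR/\mathbb Z$.

\begin{lemma}\label{lem_criterion}
Suppose that $Q$ extends to a nondecreasing function on $\bR$ with $Q(u+1)=Q(u)+1$, and that its Stieltjes measure satisfies $dQ\ge(1-\sigma)\nu$ for a singular probability measure $\nu$ on $\bT$. Suppose also that $\nu*\kappa$ has a density that is at least $1/2$ outside a set of measure at most $\sigma$. Then, for some $s\in[0,\sigma]$, the solution is $20\sigma$-separating.
\end{lemma}
\begin{proof}
Translation is continuous in $L^1$ and the satellites have total mass at most $\sigma$. So there is $s_0\in(0,\sigma]$ such that property (i) holds for all $s\in[0,s_0]$.

We turn to (ii). Since $\nu$ is singular, $\int_0^1Q'\le\sigma$. The expectation in \eqref{formula} is a finite convex combination, so $\int_IX_i(\cdot,t)'\le\sigma$ as well. By Lemma~\ref{lem_monotone}(b), there is a Borel set $F_i(t)$ with $|F_i(t)|\le\sigma$ that contains $X_i(u,t)$ for a.e.\ $u\in I$. Thus
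\begin{equation}\label{thin}
\mu_i(t)\big(F_i(t)\times\bR\big)\ge\frac{1-2\sigma}{1+\sigma}\ge1-3\sigma.
\end{equation}

By \eqref{mixing}, the law of $\Sigma$ under $\bP_{i,t}$ converges weakly to $\kappa$. Hence, for a.e.\ $u\in I$,
\[
X_i(u,t)\longrightarrow X^*(u):=\int Q(u-z)\,d\kappa(z).
\]
It follows that the first marginal of $\mu^*$ dominates $(1+\sigma)^{-1}X^*_\#(\cL|_I)$. As $dX^*\ge(1-\sigma)\,\nu*\kappa$, we have $(X^*)'\ge1/3$ on a set $G\subset I$ with $|I\setminus G|\le\sigma$. By Lemma~\ref{lem_monotone}(c), the part of $G$ that $X^*$ maps into $F_i(t)$ has measure at most $4\sigma$. Therefore
\[
\mu^*\big(F_i(t)\times\bR\big)\le1-\frac{1-7\sigma}{1+\sigma}\le8\sigma.
\]
With \eqref{thin}, this gives (ii) for every $s$.

For (iii), we compare the two hubs at the start of period $4j$ and let $j\to\infty$. For $s=0$, let $X$ be the band function of the hub of sign $+$, and let $F$ be the set in \eqref{thin} for the hub of sign $-$. For general $s$, the two band functions are translated on $I$ by $\pm s\lambda^{4j}c_0$. Testing on the corresponding translate of $F\times\bR$, we find that the distance $\TV$ between the hubs is at least $1-6\sigma-O_j(s)$, where
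\[
O_j(s)=\big|\{u\in I:X(u)+2s\lambda^{4j}c_0\in F\}\big|.
\]
With $\varrho=2s_0\lambda^{4j}c_0$, we have
\begin{equation}\label{average}
\frac1{s_0}\int_0^{s_0}O_j(s)\,ds=\frac1\varrho\int_I\big|F\cap[X(u),X(u)+\varrho]\big|\,du.
\end{equation}

Let $\bar\omega$ be the sequence of the backward walk from the hub of sign $+$. By \eqref{mixing}, we can couple it with a sequence $\omega$ of law $\bP$ so that their first $j$ symbols agree with probability $1-o(1)$. Put $\Sigma^\circ=\Sigma(\omega)$ on this event and $\Sigma^\circ=\Sigma(\bar\omega)$ otherwise, and let $X^\circ(u)=\bE\,Q(u-\Sigma^\circ)$. Since $\int_0^1|Q(u+z)-Q(u)|\,du=|z|$, condition (D2) gives
\[
\int_I|X^\circ-X|\le2\sigma_{j+1}=O(\lambda^{8j})=o(\varrho).
\]
The law of $\Sigma^\circ$ tends to $\kappa$ in total variation, so $(X^\circ)'\to(X^*)'$ in $L^1(I)$. Thus $|X^\circ-X|\le\varrho$ and $(X^\circ)'\ge1/4$ outside a subset of $I$ of measure at most $\sigma+o(1)$. By Lemma~\ref{lem_monotone}(c), the right side of \eqref{average} is at most
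\[
\sigma+o(1)+\frac4\varrho\int_\bR\big|F\cap[z-\varrho,z+2\varrho]\big|\,dz\le13\sigma+o(1).
\]
By Fatou's lemma, $\liminf_jO_j(s)\le13\sigma$ for some $s\in[0,s_0]$. This proves (iii).
\end{proof}

It remains to choose the masses and the function $Q$.

\begin{proof}[Proof of Theorem \ref{thm_smooth}]
Let $\beta=\Lambda^{-4q}/2$, and take $K$ from Lemma~\ref{lem_entropy}. This determines the network in terms of $q$ alone. Put $\sigma=\varepsilon/100$ and
\[
m_{kr}=\frac{\sigma\beta^k}{K}\,U_{kr},
\]
where the $U_{kr}$ are independent and uniformly distributed on $[1,2]$. Every realization satisfies (D2). It also satisfies $\sum m_{kr}\Lambda^{4kq}<\infty$, so the initial measures will have finite $q$th moments. Recall that $\bP$ does not depend on the masses.

We claim that $\kappa$ is absolutely continuous for almost every realization. For $J\in\bN$, let
\[
\Omega_J=\{\omega:P_k(\omega)\le J(\beta/2)^k\text{ for all }k\ge0\},\qquad\kappa_J=\Sigma_\#(\bP|_{\Omega_J}).
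\]
By Lemma~\ref{lem_entropy}, $\kappa_J$ increases to $\kappa$. If $\omega$ and $\bar\omega$ first differ in place $k$, then $\Sigma(\omega)-\Sigma(\bar\omega)$ contains some $U_{kr}$ with a coefficient of modulus at least $\sigma\beta^k/K$. Over the choice of the masses, this difference therefore lies in $[-\varrho,\varrho]$ with probability at most $2\varrho K/(\sigma\beta^k)$. Since $\bP$ has no atoms, Fubini's theorem gives
\[
\bE_U\int\frac{\kappa_J([z-\varrho,z+\varrho])}{2\varrho}\,d\kappa_J(z)\le\sum_{k\ge1}\frac{K}{\sigma\beta^k}\,J(\beta/2)^{k-1}<\infty,
\]
uniformly in $\varrho>0$. By Fatou's lemma, for almost every realization the lower derivative of $\kappa_J$ is finite $\kappa_J$-a.e. This implies that $\kappa_J$ is absolutely continuous \cite[Theorem 2.12]{Mattila}, and the claim follows. Fix such a realization.

Let $T:(-\frac12,\frac12)\to[-1,1]$ be an odd nondecreasing function such that $T_\#\cL$ has density $\varphi$. For an odd integer $B\ge1/\sigma$, put $\ell=\sigma/(2B)$ and define
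\[
Q\Big(\frac jB+u\Big)=\frac jB+\ell\,T(Bu)\quad\Big(j\in\mathbb Z,\ |u|<\frac1{2B}\Big),\qquad Q_{kr}(u)=\ell\,T(u/m_{kr}).
\]
At the remaining points set $Q(u)=u$, and let $\psi=\ell^{-1}\varphi(\cdot/\ell)$. Then (D3) holds, and every initial measure is a countable convex combination of translates of $\psi\otimes\psi$.

At each point $(j+\frac12)/B$, the function $Q$ jumps by at least $(1-\sigma)/B$. Hence $dQ\ge(1-\sigma)\nu$, where $\nu$ is the uniform distribution on these $B$ points of $\bT$. For every $f\in L^1(\bT)$, we have $\nu*f\to\int f$ in $L^1(\bT)$ as $B\to\infty$: this is clear for trigonometric polynomials, and these are dense. So the density of $\nu*\kappa$ tends to $1$ in $L^1(\bT)$, and Lemma~\ref{lem_criterion} applies for large $B$.

Finally, take the product with $\psi^{\otimes(d-2)}$ and dilate $\bR^d$ by the factor $1/\ell$. Dilations commute with \eqref{update} and preserve $\TV$, so the theorem follows.
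\end{proof}

\begin{proof}[Proof of Theorem \ref{thm_tails}]
Take $K=4$ and $\sigma=\varepsilon/100$. Let $\psi$ be the uniform density on $[-1,1]$, and use it also in the additional coordinates when $d>2$. Put $m_{kr}=re_k$, where $0<e_1\le\sigma/20$ and $0<e_{k+1}\le e_k/20$. Generation $k$ starts in a bounded set that does not depend on the masses. So we can let $e_k$ decrease fast enough to ensure both (D2) and $\int V\,d\mu_i(0)<\infty$.

Since $2\sigma_{k+1}<e_k$, the map $\Sigma$ is injective. By Lemma~\ref{lem_entropy}, $\kappa$ has no atoms. Wiener's theorem \cite[Chapter III]{Zygmund} then says that the Ces\`aro means of $|\hat\kappa(n)|^2$ tend to $0$. We can therefore choose positive integers $n_j$, with $n_1$ as large as we wish and $n_{j+1}\ge3n_j$, such that
\[
\sum_{|n|\le n_1+\dots+n_{j-1}}|\hat\kappa(n_j+n)|\le2^{-j-2}\qquad(j\ge1).
\]
The Riesz product
\[
\nu=\prod_{j\ge1}(1+\cos2\pi n_ju)
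\]
is an even, atomless, singular probability measure on $\bT$ \cite[Chapter V, \S7]{Zygmund}. Its nonzero frequencies are among the numbers $\pm(n_j+n)$ that occur above. Hence $\sum_{n\ne0}|\hat\nu(n)\hat\kappa(n)|\le1/2$, and $\nu*\kappa$ has a density that is at least $1/2$ everywhere.

Define $Q$ by $Q(0)=0$ and $dQ=\sigma\cL+(1-\sigma)\nu$, and let $Q_{kr}(u)=\sigma u$. As $n_1\to\infty$, the measure $\nu$ tends weakly to Lebesgue measure, so (D3) holds for large $n_1$. Lemma~\ref{lem_criterion} now provides an $\varepsilon$-separating solution.

All initial layer functions have derivative $\sigma$ a.e., and this is preserved by averaging and concatenation. By Lemma~\ref{lem_monotone}(a), the density of every layer takes a single nonzero value, which is the same for all layers, agents and times. The layers of an agent are disjoint by Lemma~\ref{lem_solution}. Therefore every $\mu_i(t)$ is uniform on a Borel set, and all these sets have the same volume.
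\end{proof}

\section{Conclusion}\label{sec:conclusion}
Under the assumptions of \cite{JJ}, Wasserstein consensus can be strengthened to convergence on each Borel set, and on the line to convergence in total variation. For $d\ge2$, the second strengthening is false. It fails for smooth densities with moments of any given finite order, and for uniform densities under any given moment condition. Our construction relies on a periodically switching network and on small masses that start arbitrarily far away. We do not know whether convergence in total variation can also fail for compactly supported initial densities, or for weights that do not depend on time.

\end{document}
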